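# The exact worst-case residual of an inertial shrinking projection algorithm for hierarchical fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tan, Xu and Li proved strong convergence of an inertial shrinking projection algorithm built on $\lambda_nS+(1-\lambda_n)T$, where $S$ and $T$ are nonexpansive mappings with a common fixed point. We determine its worst-case speed for every prescribed sequence of weights $\lambda_n$ bounded away from $0$ and $1$. We assume bounded nonnegative inertial parameters and relaxation parameters bounded away from zero. On a Hilbert space of dimension at least $N+3$, the smallest residual at the first $N+1$ evaluation points has worst-case order exactly $(\sqrt N+V_N)^{-1/2}$, where $V_N$ is the quadratic variation of the weights. Thus such inertia cannot improve the order $N^{-1/4}$ of constant weights, whereas alternating weights give $N^{-1/2}$. For monotone weights in $(0,1)$ and infinite dimension, the algorithm converges to a solution for all such pairs $S,T$ if and only if $\sum_n\lambda_n^2(1-\lambda_n)^2=\infty$.

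## 1. Introduction

Let $H$ be a real Hilbert space and let $S,T:H\to H$ be nonexpansive. The hierarchical fixed point problem asks for

$$x^*\in\operatorname{Fix}(T)\quad\text{with}\quad\langle x^*-Sx^*,x^*-x\rangle\le0\quad\forall x\in\operatorname{Fix}(T).\tag{1.1}$$

Write $\Psi$ for its solution set, and put

$$\Omega=\Psi\cap\operatorname{Fix}(S)=\operatorname{Fix}(S)\cap\operatorname{Fix}(T),\qquad U_n=\lambda_nS+(1-\lambda_n)T.$$

In 2007, Moudafi [4] studied the weak convergence of

$$x_{n+1}=(1-\nu_n)x_n+\nu_nU_nx_n.\tag{1.2}$$

In 2008, Takahashi, Takeuchi and Kubota [9] obtained norm convergence to fixed points by projecting the starting point onto a decreasing sequence of sets. Dong, Kazmi, Ali and Li [2] later treated (1.1) by inertial hybrid methods. In 2020, Tan, Xu and Li [10, (3.2)] proposed

$$\begin{cases}w_n=x_n+\delta_n(x_n-x_{n-1}),\\ y_n=(1-\nu_n)w_n+\nu_nU_nw_n,\\ C_{n+1}=\{u\in C_n:\|y_n-u\|\le\|w_n-u\|\},\\ x_{n+1}=P_{C_{n+1}}x_0.\end{cases}\tag{1.3}$$

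Their second algorithm [10, (4.2)] replaces the two middle lines by

$$\begin{cases}y_{n+1}=(1-\nu_n)w_n+\nu_nU_ny_n,\\ C_{n+1}=\{u\in C_n:\|y_{n+1}-u\|^2\le(1-\nu_n)\|w_n-u\|^2+\nu_n\|y_n-u\|^2\}.\end{cases}\tag{1.4}$$

Since $w_n$ can leave a proper convex domain, we work on the whole space and take $C_0=H$.

Both algorithms converge strongly to $P_\Omega x_0$ when $\Omega\ne\emptyset$, the weights stay away from $0$ and $1$, and the other parameters satisfy the bounds in [10]. No rate is proved there. Inertia is offered as the source of acceleration, and the condition on the weights as a replacement for Moudafi's condition $\sum\lambda_n<\infty$. This raises two questions. How fast can the parameters make (1.3)? How far can the condition on the weights be relaxed?

We measure accuracy by

$$\operatorname{res}(z)=\max\{\|z-Sz\|,\|z-Tz\|\}$$

at the points where $S$ and $T$ are evaluated. The answer to the first question involves the quadratic variation in the sense going back to Wiener [13],

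$$V_N(\lambda)=\max_{0\le n_0<\dots<n_k\le N}\ \sum_{i<k}|\lambda_{n_{i+1}}-\lambda_{n_i}|^2 .$$

Under the conditions of [10], with $\delta_n\ge0$ and $\dim H\ge N+3$, we show that the worst case of $\min_{n\le N}\operatorname{res}(w_n)$ has order $(\sqrt N+V_N(\lambda))^{-1/2}$ (Theorem 5.1). Theorem 5.2 answers the second question for monotone weights and $\delta_n\ge0$ in infinite dimension.

The closest quantitative results that we know are the following. Pang [6] proved lower bounds on the objective error for Haugazeau's algorithm and a generalization of it. Sipoş [8, Lemma 3.7] bounded individual residuals in terms of the square root of the residual of a convex combination, and the same square root enters our upper bound. Neither work gives a lower bound for (1.3).

Using new orthogonal directions to resist an algorithm goes back to Nemirovsky and Yudin [5]. Using Kirszbraun's theorem to produce worst-case operators is also standard; see [7]. The main work here is Proposition 4.1. It slows down a method that retains all its cuts, while prescribing one coordinate of every iterate after an initial segment.

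## 2. Preliminaries

For a nonempty closed convex set $C$, the metric projection satisfies

$$\|u-P_Cx\|^2\le\|u-x\|^2-\|P_Cx-x\|^2\qquad(u\in C).\tag{2.1}$$

A mapping $T$ is nonexpansive exactly when $t=I-T$ satisfies

$$\langle t(x)-t(y),x-y\rangle\ge\tfrac12\|t(x)-t(y)\|^2.\tag{2.2}$$

If $x^*\in\Omega$ and $x\in\Psi$, then $\frac12\|x-Sx\|^2\le\langle x-Sx,x-x^*\rangle\le0$. Hence $\Psi=\Omega$ whenever $\Omega\ne\emptyset$.

**Lemma 2.1** ([3, 12]). *If $t:A\to H$ satisfies (2.2) on a subset $A\subset H$, then there is a nonexpansive $T:H\to H$ with $I-T=t$ on $A$.*

**Lemma 2.2** ([11]). *Every continuous self-mapping of a product of compact intervals, with the product topology, has a fixed point.*

We use $V_N$ for vector sequences too, and put $V_\infty=\sup_NV_N$. Three properties follow from the definition: $\sqrt{V_N}$ is a seminorm, $V_N(u)\le4\sum_{n\le N}\|u_n\|^2$, and quadratic variation is superadditive over adjacent intervals of indices.

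## 3. Upper bounds for the inertial shrinking projection algorithms

**Theorem 3.1.** *Assume $\Omega\ne\emptyset$, $|\delta_n|\le\delta$, $0<\nu\le\nu_n\le1$ and $\lambda_n\in[0,1]$. For (1.3), put*

$$z_n=w_n,\qquad R=\operatorname{dist}(x_0,\Omega)+\|x_0-x_{-1}\|.$$

*For (1.4), assume also $\nu_n\le\bar\nu<1$, put $z_n=y_n$, and add $\|y_0-x_0\|$ to $R$. Let $W_N=\sum_{n\le N}\lambda_n^2(1-\lambda_n)^2$. Then*

$$\big(\sqrt{W_N}+V_N(\lambda)\big)\min_{n\le N}\operatorname{res}(z_n)^2\le CR^2,\tag{3.1}$$

*where $C$ depends only on the bounds $\delta,\nu,\bar\nu$. The sequences $\{x_n\}$ and $\{z_n\}$ converge strongly to a common limit. If $W_N+V_N(\lambda)\to\infty$, this limit is $P_\Omega x_0$.*

*Proof.* Put $x^*=P_\Omega x_0$, $r_n=z_n-U_nz_n$ and $q_n=Tz_n-Sz_n$.

**Step 1.** We prove that

$$\sum_n\|z_n-x_n\|^2+\sum_n\|r_n\|^2+V_\infty(z)\le CR^2.\tag{3.2}$$

As in [10], convexity of the squared norm gives $\Omega\subset C_n$. By (2.1),

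$$\|x_m-x_n\|^2\le\|x_m-x_0\|^2-\|x_n-x_0\|^2\qquad(0\le n\le m).$$

Thus $V_\infty(x)\le R^2$, and $x_n$ converges to some $\bar x$ with $\|\bar x-x_0\|\le\|x^*-x_0\|$ (compare [1]). The sequences $w_n-x_n$ and $w_n-x_{n+1}$ therefore have $\ell^2$ norms at most $CR$.

For (1.3), the inclusion $x_{n+1}\in C_{n+1}$ gives $\nu_n\|r_n\|\le2\|w_n-x_{n+1}\|$. For (1.4), it gives

$$\|y_{n+1}-x_{n+1}\|\le\sqrt{\bar\nu}\,\|y_n-x_n\|+\|x_n-x_{n+1}\|+\|w_n-x_{n+1}\|.$$

So $y_n-x_n$ has $\ell^2$ norm at most $CR$, and so does $\nu_nr_n=(1-\nu_n)w_n+\nu_ny_n-y_{n+1}$. In both cases (3.2) follows, and $z_n\to\bar x$.

**Step 2.** We derive (3.1). Apply (2.2) to $S$ and $T$ at $z_n$ and $x^*$:

$$\lambda_n(1-\lambda_n)\|q_n\|^2\le\lambda_n\|z_n-Sz_n\|^2+(1-\lambda_n)\|z_n-Tz_n\|^2\le2\langle r_n,z_n-x^*\rangle\le CR\|r_n\|.$$

Also $(\lambda_m-\lambda_n)q_n=(I-U_m)z_n-r_n$, whence

$$|\lambda_m-\lambda_n|\,\|q_n\|\le\|r_n\|+\|r_m\|+2\|z_n-z_m\|.$$

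Since $\operatorname{res}(z_n)\le\|q_n\|+\|r_n\|$, (3.2) yields

$$\sum_n\lambda_n^2(1-\lambda_n)^2\operatorname{res}(z_n)^4\le CR^4,\qquad\sum_i|\lambda_{n_{i+1}}-\lambda_{n_i}|^2\operatorname{res}(z_{n_i})^2\le CR^2$$

for every increasing sequence $\{n_i\}$. This proves (3.1). If $W_N+V_N(\lambda)\to\infty$, the same inequalities give $\liminf\operatorname{res}(z_n)=0$. Then $\bar x\in\Omega$, so $\bar x=x^*$. ∎

## 4. A slow trajectory with a prescribed coordinate

From now on the parameters are fixed in advance and satisfy

$$0\le\delta_n\le\delta,\qquad 0<\nu\le\nu_n\le1.\tag{4.1}$$

With $x_{-1}=x_0=0$ and $r_n=w_n-U_nw_n$, Algorithm (1.3) becomes

$$\begin{gathered}w_n=x_n+\delta_n(x_n-x_{n-1}),\qquad x_{n+1}=P_{D_0\cap\dots\cap D_n}0,\\ D_n=\{u:\langle r_n,w_n-u\rangle\ge\tfrac{\nu_n}2\|r_n\|^2\}.\end{gathered}\tag{4.2}$$

We call $D_n$ the *cut* made at time $n$. In this section we choose the vectors $r_n$ freely.

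**Proposition 4.1.** *There is $c=c(\nu,\delta)\in(0,1)$ with the following property. Let $\{\gamma_n\}$ be nonnegative and nonincreasing, let $\{\varphi_n\}$ be real, and suppose that*

$$\sum_n\gamma_n^2\le c,\qquad V_\infty(\varphi)\le c,\qquad\varphi_n^2\le c\gamma_n.$$

*Then there are vectors $r_n,x^*\in\ell^2$, a unit vector $f\perp x^*$ and an index $n_1$ such that (4.2) is well defined, $\|x^*\|,\|w_n\|\le1/c$, and:*

- (a) $\langle r_n-r_m,w_n-w_m\rangle\ge\|r_n-r_m\|^2+c\|r_n\|^2$ *for $n<m$;*
- (b) $\langle r_n,w_n-x^*\rangle\ge\|r_n\|^2+c\|r_n\|$ *for all $n$;*
- (c) $\gamma_n\le\|r_n\|\to0$, *and $\|r_n\|\ge c$ for $n\le n_1$;*
- (d) $\langle f,x_n\rangle=\varphi_n$ *for $n\ge n_1$.*

The idea is to tilt each cut into an auxiliary plane, where the iterate can satisfy it with little gain in norm. Two cuts with opposite tilts imply an untilted half-space of our choice. Two such half-spaces form a wedge, and the edge of the wedge carries the iterate through the values $\varphi_n$.

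We begin with the motion in one plane, with coordinates $(a,b)$. For $0<\kappa\le\frac12$ set

$$\begin{gathered}p_0=(\kappa^2-\kappa,-1-\kappa^3),\quad p_1=(0,-1-\kappa^3),\quad p_2=(0,-1-\kappa^3+\kappa^2),\\ p_3=(\kappa^2,-\kappa^3),\quad p_4=(0,0),\end{gathered}$$

$$g_0=\frac a{\kappa-\kappa^2},\quad g_1=\frac{b+1+\kappa^3-\kappa^2}{\kappa^2},\quad g_2=\frac{\kappa a+b}{1+\kappa^3-\kappa^2},\quad g_3=-\frac a{\kappa^2}.$$

Note that $g_l(p_l)=-1$. The possible extrapolated points form the sets

$$Q_0=\{tp_0:0\le t\le1+\delta\kappa^3\},\qquad Q_l=\{p_l+t(p_l-p_{l-1}):0\le t\le\delta\}\quad(1\le l\le4).$$

**Lemma 4.2.** *Put $\theta=\nu^2/128$. For sufficiently small $\kappa=\kappa(\nu,\delta)$ the following hold.*

- (i) *We have $g_k(p_l)\ge0$ for $k<l$. The vector $p_l-p_0$ is a nonnegative combination of those $\nabla g_k$ with $k<l$ and $g_k(p_l)=0$. For $l=4$, so is every vector with nonnegative second coordinate.*
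- (ii) *On $Q_k$ we have $g_l\ge-\theta$ if $k>l$. We have $g_l\ge-1-\theta$ if $k\le\min\{l,2\}$ and $(l,k)\ne(3,1)$.*
- (iii) *On $Q_1$ we have $g_1=-1$ and $g_3\ge-\delta/\kappa$. On $Q_3$ we have $g_1\ge3/(4\kappa^2)$. Moreover, $\nu/(8\kappa^2)\ge1+\delta/\kappa$.*

*Proof.* The signs in (i) follow by substitution. For $l=1,2,3$, the differences $p_l-p_0$ are $(\kappa-\kappa^2,0)$, $(\kappa-\kappa^2,\kappa^2)$ and $(\kappa,1)$. At $p_4$ the active gradients have directions $(1,0)$, $(\kappa,1)$ and $(-1,0)$.

The points of $Q_1,\dots,Q_4$ are, respectively,

$$\begin{gathered}(t(\kappa-\kappa^2),-1-\kappa^3),\qquad(0,-1-\kappa^3+(1+t)\kappa^2),\\ ((1+t)\kappa^2,-\kappa^3+t(1-\kappa^2)),\qquad(-t\kappa^2,t\kappa^3).\end{gathered}$$

Substitution gives (iii) for small $\kappa$, and gives (ii) with $C(\delta)\kappa$ in place of $\theta$. ∎

*Proof of Proposition 4.1.* Fix $\kappa$ as in Lemma 4.2. We shall choose, in this order, a large $L\ge2$, a large $M$, a small $\eta>0$, and $c\le\eta^{16}$. The letter $K$ denotes constants depending only on $\kappa$. Constants in $O(\cdot)$ depend only on $\nu,\delta,\kappa,L,M$. Put $\rho_0=\eta^8$.

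Write $\ell^2$ as the orthogonal sum of $\mathbb Re$, $\mathbb Rf$ and planes $E_i^+,E_i^-$ $(i\ge1)$, where $e,f$ are unit vectors. Let $u^\perp$ be the component of $u$ orthogonal to $e$, and let $u^{i,\pm}\in\mathbb R^2$ be its component in $E_i^\pm$.

**Step 1.** We construct an initial segment and schedule the later cuts.

Let $e_*$ be a unit vector, to be specified in Step 2. Take

$$r_k=-\varrho_ke_*,\qquad\varrho_k=\rho_0\Big(1+\frac\nu{16}(1+2^{-k})\Big),$$

for $k<k_0$, where $k_0$ is the first index with $R_0:=\|x_{k_0}\|\ge1$. For $k<k_0$, (4.2) gives $w_k=\bar w_ke_*$ and $x_{k+1}=(\bar w_k+\nu_k\varrho_k/2)e_*$, with scalars independent of $e_*$. The numbers

$$0=\bar w_0<\dots<\bar w_{k_0-1}<R_0$$

have gaps at least $\nu\rho_0/2$. We have $k_0\le1+2/(\nu\rho_0)$ and $R_0\le2+\delta$. These cuts intersect in $\{u:\langle e_*,u\rangle\ge R_0\}$.

Write $w_{k_0}=(R_0+\bar o)e_*$, where $0\le\bar o=O(1)$. There are two cases.

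- If $\bar o\le\rho_0/\eta$, put $n_0=k_0$ and $o_{n_0}=\bar o$.
- Otherwise make one *backward cut*, with $r_{k_0}=\rho_0e_*$, and put $n_0=k_0+1$ and $o_{n_0}=0$. This cut contains the ball of radius $R_0+\rho_0/\eta-\rho_0$ about $0$, so it does not move the iterate.

In both cases $x_{n_0}=R_0e_*$ and $w_{n_0}=(R_0+o_{n_0})e_*$. Put $o_n=0$ for $n>n_0$.

Each later cut has a label $(i,\pm,l)$, and we call $i$ its *index*. Define the lists

$$\begin{aligned}\mathcal A_i&=\big((i,+,0),(i,+,1),(i,-,0),(i,-,1)\big),\\ \mathcal B_i&=\big((i,+,2),(i,+,3),(i,-,2),(i,-,3)\big).\end{aligned}$$

Period $0$ consists of the twelve times starting at $n_0$, labelled $\mathcal A_1,\mathcal A_2,\mathcal B_1$. Each subsequent period $j\ge1$ consists of eight times, labelled $\mathcal A_{j+2},\mathcal B_{j+1}$. Let $n_j$ be the first time of period $j$.

The *stage* of a plane at time $n$ is the number of its cuts made before $n$. Stages $1$ and $3$ each last for a single time. Throughout period $j$, the planes of index at most $j$ are in stage $4$, while $E_{j+1}^-$ is in stage at most $3$.

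**Step 2.** We choose scales and reference points.

Let $\rho_{j+1}=\max\{(1-\eta^4)\rho_j,\gamma_{j+1}\}$. This sequence is nonincreasing, and $\rho_j\ge\gamma_n$ for $n\ge n_j$. Summing $\rho_{j+1}^2\le(1-\eta^4)\rho_j^2+\gamma_{j+1}^2$ gives $\sum\rho_j^2\le2\eta^{12}$.

Let $\omega_j$ be the quadratic variation of $\{\varphi_n\}_{n\ge n_j}$. A period has at most twelve times, so $0\le\omega_j-\omega_{j+1}\le48c\rho_j$. Put

$$\beta_j=\eta^{-4}\rho_j^2+(\rho_j-\rho_{j+1})+\eta^{-4}(\omega_j-\omega_{j+1}),$$

$$\sigma_j^2=\sum_{i\ge0}2^{-|i-j|}\beta_i,\qquad\Sigma_{ij}=\sum_{i\le k<j}\sigma_k^2.$$

Then $\beta_j\le3\eta^4\rho_j$ and $\sum\beta_j\le4\rho_0$. Consequently,

$$\tfrac12\le\frac{\sigma_{j+1}^2}{\sigma_j^2}\le2,\qquad\rho_j\le\eta^2\sigma_j,\qquad\sigma_j^2=O(\eta^4\rho_j),\qquad\sum_j\sigma_j^2\le12\rho_0.\tag{4.3}$$

From $\sigma_k^2\ge\beta_k$ and superadditivity, we also get

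$$\rho_i-\rho_j\le\Sigma_{ij},\qquad|\varphi_n-\varphi_m|^2\le\eta^4\Sigma_{ij}\quad(n_i\le n\le m\le n_j).\tag{4.4}$$

Let $\chi(k)=\max\{0,\min\{1,1-\kappa^3(k-3)\}\}$. Let $\xi_j$ have component $\chi(i-j)\sigma_ip_0$ in every plane $E_i^\pm$ with $i\ge j$, and no other components. Then $\|\xi_j\|\le K\sigma_j$. Define

$$R_j=R_0+L\Sigma_{0j},\qquad Z_j=h_je+\varphi_{n_j}f+\xi_j,$$

where $h_j>0$ is determined by $\|Z_j\|=R_j$. We now set $e_*=Z_0/R_0$. For small $\eta$,

$$\begin{gathered}R_j=R_0+O(\rho_0),\qquad\|Z_j^\perp\|^2=O(\eta^4\rho_j),\qquad h_j=R_j+O(\eta^4\rho_j),\\ \|Z_j-Z_i\|^2\le K\Sigma_{ij}\quad(i<j).\end{gathered}\tag{4.5}$$

For the last bound, (4.3) and (4.4) control $Z_j^\perp-Z_i^\perp$. The difference $h_j-h_i$ is then controlled by $R_j-R_i=L\Sigma_{ij}\le\Sigma_{ij}^{1/2}$.

For $n$ in period $j$, write $\rho(n)=\rho_j$ and $R(n)=R_j$.

**Step 3.** We define a family of cuts. Its parameters are

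$$d_n\in[\bar d_n/2,\,2\bar d_n]\quad(n\ge n_0),\qquad\tau_n\in[-\eta,\eta]\quad(n\ge n_1),\tag{4.6}$$

where $\bar d_n=\nu_n\rho(n)/2+o_n$. In period $0$ put $\tau_n=0$.

For $n$ in period $j$, define a vector $Y_n$ in the sum of the planes. Its component in $E_i^\pm$ is $\sigma_ip_l$ if that plane is in stage $l\ge1$, and is $\chi(i-j)\sigma_ip_0$ in stage $0$.

Within a period $j\ge1$, the seven increments of $Y_n$ are linearly independent. Indeed, each plane receives at most two of them, and both pairs $(p_1-p_0,\,p_2-p_1)$ and $(p_3-p_2,\,p_4-p_3)$ are independent. Hence there is an affine function $\alpha_j$ of the components in $E_{j+1}^\pm,E_{j+2}^\pm$, depending linearly on the $\tau_n$ of that period, such that

$$\alpha_j(Y_n)=\sigma_j\tau_n\quad(n_j\le n<n_{j+1}),\qquad\|\nabla\alpha_j\|=O(\eta).$$

Let $b_j(u)$ be the second coordinate of $u^{j,-}$. Put $m_0=0$ and

$$\begin{gathered}m_j(u)=\langle f,u\rangle-\varphi_{n_j}-\alpha_j(u)-Mb_j(u)\quad(j\ge1),\\ \ell_j(u)=\langle Z_j,u-Z_j\rangle,\qquad\ell_j^\pm=\ell_j\pm\sigma_jm_j.\end{gathered}$$

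We shall use the identity

$$2\ell_j(u)=\|u\|^2-R_j^2-\|u-Z_j\|^2.\tag{4.7}$$

If time $n$ has label $(i,\pm,l)$, let $G_n(u)=g_l(u^{i,\pm}/\sigma_i)$, divided by $1+\delta_n$ when $l=3$. The proposed cut is

$$F_n(u):=\ell_i^\pm(u)/h_i+d_nG_n(u)\ge0.$$

By (4.3) and (4.5), its gradient $a_n$ satisfies $\langle a_n,e\rangle=1$ and $\|a_n^\perp\|=O(\eta)$. Since $g_0$ and $g_3$ are negative multiples of each other, the four cuts of $E_i^\pm$ together imply $\ell_i^\pm\ge0$.

For $n\ge n_0$, let $x_n$ be the point of least norm satisfying $\ell_0\ge0$ and $F_k\ge0$ for $n_0\le k<n$. For $n>n_0$, define $w_n$ as in (4.2).

**Step 4.** We locate the iterates, uniformly over the parameters (4.6).

Let $n$ lie in period $j$. Define $X_n$ by

$$X_n^\perp=(\varphi_{n_j}+\sigma_j\tau_n)f+Y_n,\qquad\ell_j(X_n)=0.$$

Then $\ell_j^\pm(X_n)=0$, $\langle e,X_n-Z_j\rangle=O(\eta^2\sigma_j)$ and $\|X_n-Z_j\|\le K\sigma_j$. With $J=\lceil\kappa^{-3}\rceil+5$, we claim that

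$$\begin{gathered}\|x_n-X_n\|=O(\eta^2\sigma_j),\qquad R_j\le\|x_n\|\le R_j+O(\sigma_j^2),\\ x_n^{i,\pm}=0\quad\text{unless }j\le i\le j+J.\end{gathered}\tag{4.8}$$

Let $\Gamma$ be the intersection of the cuts made before $n$ that have index at least $j$. Include $\ell_0\ge0$ if $j=0$. On $\Gamma$ we have $\ell_j\ge\sigma_j|m_j|$.

*A nearby feasible point.* By (4.4), (4.5) and (4.7),

$$\ell_i^\pm(X_n)=O(\sigma_j^2),\qquad\nabla\ell_i^\pm=Z_j+O(\sigma_j)\qquad(j\le i\le j+2).\tag{4.9}$$

Since $b_{j+1}(X_n)\le-\kappa^3\sigma_{j+1}$, they also give

$$\ell_{j+1}^+(X_n)\ge\big(M\kappa^3/2-(3+\delta)L-K-O(\eta)\big)\sigma_j^2.$$

Choose $M$, depending on $L$, so that this is nonnegative. By Lemma 4.2(i), $X_n$ then satisfies all cuts of $\Gamma$ whose plane is in stage $4$.

In each remaining plane of index $j+1$ or $j+2$, add $M'\eta^4\sigma_j(1,1)$ to $X_n$. This changes the functions in (4.9) by $O(M'\eta^4\sigma_j^2)$. Add a multiple of $e$ of that order, so that none of them decreases.

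The functions $g_0,g_1,g_2$ strictly increase in the direction $(1,1)$, and $d_k\ge\nu\rho_j/4$ for $k<n$. By (4.3), a sufficiently large $M'=O(1)$ therefore makes the remaining cuts hold. The plane components of $X_n$ are $O(\sigma_j)$, so the point $u$ of least norm in $\Gamma$ satisfies

$$\|u\|^2\le\|X_n\|^2+O(\eta^4\sigma_j^2).\tag{4.10}$$

*The distance to the minimizer.* Put $v=u-X_n$. The definition of $m_j$ gives

$$X_n=Z_j+\sigma_j\tau_n\nabla m_j+\Pi+O(\eta^2\sigma_j),\qquad\Pi=Y_n-\xi_j+\sigma_j\tau_nM\nabla b_j,$$

where the terms containing $\tau_n$ are absent if $j=0$. When $\eta M\le1$, Lemma 4.2(i) gives

$$\Pi=\sum_k\mu_kd_k\nabla G_k,\qquad0\le\mu_k=O(\sigma_j^2/\rho_j)=O(\eta^4).$$

The sum runs over at most $24$ cuts of $\Gamma$, each with $G_k(X_n)=0$. For such a cut, feasibility of $u$ and (4.9) imply

$$d_k\langle\nabla G_k,v\rangle=d_kG_k(u)\ge-\ell_i^\pm(u)/h_i\ge-O\big(\ell_j(u)+\sigma_j^2+\sigma_j\|v\|\big).$$

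Also $\langle Z_j,v\rangle=\ell_j(u)\ge0$ and $\sigma_j\tau_n\langle\nabla m_j,v\rangle=\sigma_j\tau_nm_j(u)\ge-\eta\ell_j(u)$. On adding these estimates, the coefficient of $\ell_j(u)$ is positive for small $\eta$. Thus

$$\langle X_n,v\rangle\ge-O\big(\eta^4\sigma_j^2+\eta^2\sigma_j\|v\|\big).$$

Since $\|v\|^2=\|u\|^2-\|X_n\|^2-2\langle X_n,v\rangle$, (4.10) yields $\|v\|=O(\eta^2\sigma_j)$. The norm bounds in (4.8) hold for $u$ by $\ell_j(u)\ge0$, (4.7) and (4.10). The statement about its components holds because $u$ lies in the span of the normals defining $\Gamma$.

*The older cuts.* Let $i<j$. We have $\|u-Z_i\|^2\le K\Sigma_{ij}$. As $u$ has no component of index $i$, (4.4) gives $\sigma_i|m_i(u)|=O(\eta)\Sigma_{ij}$. By (4.7),

$$\ell_i^\pm(u)\ge\big(L-K-O(\eta)\big)\Sigma_{ij}\ge0$$

once $L$ is large in terms of $\kappa$. Since $g_l(0)\ge0$ for all $l$, the point $u$ satisfies every older cut and $\ell_0\ge0$. Hence $u=x_n$, and (4.8) is proved.

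**Step 5.** We choose the parameters so that (4.2) and (d) hold exactly.

By (4.5) and (4.8), for $n\ge n_0$,

$$\langle e,w_n\rangle=R(n)+o_n+O(\eta^4\rho(n)),\qquad\|w_n^\perp\|^2=O(\eta^4\rho(n)).\tag{4.11}$$

If $E_i^\pm$ is in stage $l$ at time $n$, then

$$\operatorname{dist}\big(w_n^{i,\pm}/\sigma_i,\ Q_l\big)=O(\eta^2).\tag{4.12}$$

Indeed, let $j$ be the period of $n$. For $j-1\le i\le j+J$, the scales $\sigma_i$ and $\sigma_j$ are comparable, so (4.8) applies. For other $i$ the component is exactly $0\in Q_0\cap Q_4$.

At the times of the plane's own four cuts, the approximating points in (4.12) are $p_0$, a point of $Q_1$, $p_2$, and $p_3+\delta_n(p_3-p_2)$. Therefore $G_n(w_n)=-1+O(\eta^2)$.

Whenever $\hat\rho\ge\rho(n)$ and $\|u^\perp\|^2=O(\eta^4\hat\rho)$, the definition of $F_n$ gives

$$F_n(u)=\langle e,u\rangle-R(n)+d_nG_n(u)+O(\eta^4\hat\rho).\tag{4.13}$$

Consider the following mapping of the parameters, where $j$ is the period of $n$:

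$$d_n\mapsto d_n+F_n(w_n)+\tfrac{\nu_n}2\rho(n)\|a_n\|^2,\qquad\tau_n\mapsto\tau_n+\frac{\varphi_n-\langle f,x_n\rangle}{\sigma_j}.$$

The first value is $(1+O(\eta^2))\bar d_n$, by (4.11) and (4.13). The second is $O(\eta^2)$, by (4.4) and (4.8). So the product (4.6) is mapped into itself.

The mapping is continuous. Each $x_n$ is defined by finitely many constraints involving finitely many parameters, and all normals have positive $e$-component. After a small change of parameters, either minimizer becomes feasible for the other problem on adding a small multiple of $e$. By (2.1), the two minimizers are close.

Take a fixed point, which exists by Lemma 2.2, and put $r_n=-\rho(n)a_n$. Then (d) holds, $d_n=(1+O(\eta^2))\bar d_n$, and

$$\langle r_n,w_n-u\rangle=\rho(n)F_n(u)+\tfrac{\nu_n}2\|r_n\|^2.$$

Thus $D_n=\{F_n\ge0\}$. All iterates have norm at most $R_0+O(\rho_0)$, so the backward cut, if present, is never active. We have obtained a trajectory of (4.2). For $u$ as in (4.13),

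$$\langle r_n,w_n-u\rangle=\rho(n)\Big[\langle e,u\rangle-R(n)+\tfrac{\nu_n}2\rho(n)+d_nG_n(u)+O(\eta^2\hat\rho)\Big].\tag{4.14}$$

**Step 6.** We verify (a) for $n_0\le n<m$.

Write $I_{nm}=\langle r_n-r_m,w_n-w_m\rangle$, $\rho=\rho(n)$ and $\rho'=\rho(m)\le\rho$. By (4.11) and (4.14),

$$\begin{aligned}I_{nm}={}&(\rho-\rho')(R(m)-R(n))+\rho\Big[\tfrac{\nu_n}2\rho+d_nG_n(w_m)\Big]\\&+\rho'\Big[o_n+\tfrac{\nu_m}2\rho'+d_mG_m(w_n)\Big]+O(\eta^2\rho^2).\end{aligned}$$

The first term is at least $(\rho-\rho')^2$ by (4.4). We claim that the next two total at least $(\nu/2-4\theta)\rho^2$.

Suppose first that $n$ and $m$ are cuts $1$ and $3$ of the same plane. By Lemma 4.2(iii) and (4.12),

$$\rho d_nG_n(w_m)+\rho'd_mG_m(w_n)\ge\rho^2\Big(\frac\nu{8\kappa^2}-\frac\delta\kappa-1\Big)\ge0,$$

which proves the claim in this case.

In every other case, Lemma 4.2(ii) and (4.12) give $G_n(w_m)\ge-2\theta$ and $G_m(w_n)\ge-1-2\theta$. The two brackets are then at least

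$$\tfrac\nu2\rho-3\theta(\tfrac12\rho+o_n)\qquad\text{and}\qquad o_n-2\theta\rho.$$

This proves the claim if $o_n=0$ or $\rho'\ge\rho/2$. Otherwise $n=n_0$ and $m$ lies beyond period $2$. Then $w_m^{1,+}=0$, so $G_n(w_m)=0$, and the claim again follows.

Since $\|r_n-r_m\|^2=(\rho-\rho')^2+O(\eta^2\rho^2)$, we obtain

$$I_{nm}\ge\|r_n-r_m\|^2+\tfrac\nu4\rho^2.$$

As $\|r_n\|\le2\rho$, this is (a).

**Step 7.** We treat the initial segment and prove (b) and (c). Note that $\|r_n\|\le2\rho_0$ for all $n$.

For $k<m<k_0$ we have $0<\varrho_k-\varrho_m\le(\bar w_m-\bar w_k)/2$. Hence

$$I_{km}-\|r_k-r_m\|^2\ge\tfrac12(\varrho_k-\varrho_m)(\bar w_m-\bar w_k).$$

The bound on $k_0$ makes this at least a positive constant depending only on $\nu$ and $\eta$.

For $k<k_0$ and $m\ge n_0$, put $A=R(m)+o_m-\bar w_k$ and $B=\varrho_k-\rho(m)$. Step 1 and (4.4) give

$$A\ge\tfrac\nu2\rho_0+o_m\ge\nu\bar d_m,\qquad\tfrac\nu{16}\rho_0\le B\le\tfrac12A.$$

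The rescaled plane components of $w_k$ lie in $Q_0$, so $G_m(w_k)\ge-1-\theta$. Moreover, $\langle e_*,w_m-w_k\rangle=A+O(\eta^4\rho_0)$. By (4.14),

$$I_{km}\ge AB-2\theta\rho_0\bar d_m-O(\eta^2\rho_0^2).$$

Since $\|r_k-r_m\|^2\le B^2+O(\eta\rho_0^2)$, it follows that

$$I_{km}-\|r_k-r_m\|^2\ge\tfrac\nu{64}\rho_0A-O(\eta\rho_0^2)\ge\tfrac{\nu^2}{256}\rho_0^2.$$

If one index of a pair belongs to the backward cut, the inner product in (a) is at least $\rho_0(\bar o-O(\rho_0))\ge\rho_0^2/(2\eta)$. This is immediate when the other index is smaller. For a later index $m$, it follows from (4.14) and $d_mG_m(w_{k_0})=O(\rho_0)$. The squared difference of the two residuals is at most $16\rho_0^2$. Thus (a) holds for all pairs when $c$ is small.

Finally, take $x^*=(R_0+\rho_0/(2\eta))e$. Then

$$\langle r_n,w_n-x^*\rangle\ge\frac{\rho_0}{4\eta}\|r_n\|\ge\|r_n\|^2+\rho_0\|r_n\|.$$

For $n\ge n_0$, the first inequality follows from (4.14), $G_n(x^*)\ge0$ and $R(n)=R_0+O(\rho_0)$. For $n<n_0$, it follows from Step 1 and $\langle e_*,e\rangle=1-O(\eta^4\rho_0)$. This proves (b).

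We have $\rho(n)\le\|r_n\|\le2\rho(n)$ for $n\ge n_0$, and $\|r_n\|\ge\rho_0$ for $n<n_0$. This gives (c). The norms of $x^*$ and $w_n$ are bounded in terms of $\delta$. Decreasing $c$ completes the proof. ∎

## 5. The exact rate and the exact condition on monotone weights

For given parameter sequences, let $\mathcal E_N$ be the supremum of $\min_{0\le n\le N}\operatorname{res}(w_n)$ in Algorithm (1.3). The supremum is over all nonexpansive $S,T:H\to H$ with $\Omega\neq\emptyset$ and all $x_{-1}=x_0$ with $\operatorname{dist}(x_0,\Omega)\le1$.

**Theorem 5.1.** *Assume (4.1) and $\lambda_n\in[a,1-a]$ for some $a>0$. If $N\ge1$ and $\dim H\ge N+3$, then*

$$\frac{c_0}{\big(\sqrt N+V_N(\lambda)\big)^{1/2}}\le\mathcal E_N\le\frac{C_0}{\big(\sqrt N+V_N(\lambda)\big)^{1/2}},$$

*where $c_0>0$ depends only on $\nu,\delta$, and $C_0$ only on $\nu,\delta,a$.*

*Proof.* The upper bound follows from Theorem 3.1. For the lower bound, take $c$ from Proposition 4.1 and put

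$$\varepsilon^2=\frac{c_1}{\sqrt N+V_N(\lambda)},$$

where $c_1=c_1(\nu,\delta)>0$ is small.

**Step 1.** We choose the trajectory. Let $\gamma_n=2\varepsilon^2/c$ for $n\le N$, and let

$$\varphi_0=-\varepsilon\lambda_0,\qquad\varphi_n=\frac{\delta_n\varphi_{n-1}-\varepsilon\lambda_n}{1+\delta_n}\quad(1\le n\le N).$$

Put $\gamma_n=\varphi_n=0$ for $n>N$. Then $|\varphi_n|\le\varepsilon$. The numbers $u_n=\varphi_n+\varepsilon\lambda_n$ satisfy $u_0=0$ and

$$u_n=\frac{\delta_n}{1+\delta_n}\big(u_{n-1}+\varepsilon(\lambda_n-\lambda_{n-1})\big)\qquad(1\le n\le N).$$

By Minkowski's inequality, $\sum_{n\le N}u_n^2\le\delta^2\varepsilon^2V_N(\lambda)$. Hence

$$V_\infty(\varphi)\le(1+2\delta)^2\varepsilon^2V_N(\lambda)+\varepsilon^2,\qquad\sum_n\gamma_n^2\le8c_1^2/c^2.$$

For small $c_1$, Proposition 4.1 applies. By (d),

$$\langle f,w_n\rangle=-\varepsilon\lambda_n\qquad(n_1<n\le N).\tag{5.1}$$

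The span of $r_0,\dots,r_N,x^*,f$ contains $w_0,\dots,w_N$, and we embed it isometrically in $H$.

**Step 2.** We construct the mappings. Set

$$t_n=r_n-\varepsilon\lambda_nf,\qquad s_n=t_n+\varepsilon f,\tag{5.2}$$

so that $\lambda_ns_n+(1-\lambda_n)t_n=r_n$. For $n<m\le N$, property (a) gives

$$\begin{aligned}&\langle t_n-t_m,w_n-w_m\rangle-\tfrac12\|t_n-t_m\|^2\\&\qquad\ge c\|r_n\|^2-\varepsilon(\lambda_n-\lambda_m)\langle f,w_n-w_m\rangle-\varepsilon^2(\lambda_n-\lambda_m)^2.\end{aligned}\tag{5.3}$$

If $n>n_1$, the last two terms cancel by (5.1). If $n\le n_1$, the right side is at least $c^3-2\varepsilon/c-\varepsilon^2\ge0$. The same conclusion holds for $s_n$, because $s_n-s_m=t_n-t_m$.

Each of $s_n,t_n$ has the form $v=r_n+\beta f$ with $|\beta|\le\varepsilon$. By (b),

$$\langle v,w_n-x^*\rangle-\tfrac12\|v\|^2\ge c\|r_n\|-\varepsilon|\langle f,w_n\rangle|-\varepsilon^2.$$

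This is at least $c\gamma_n-2\varepsilon^2=0$ if $n>n_1$, and at least $c^2-\varepsilon/c-\varepsilon^2\ge0$ otherwise.

Lemma 2.1 now provides nonexpansive $S,T$ that fix $x^*$ and satisfy $Sw_n=w_n-s_n$ and $Tw_n=w_n-t_n$ for $n\le N$. By induction, Algorithm (1.3) produces the points $w_0,\dots,w_N$. Since $\|s_n-t_n\|=\varepsilon$, each has residual at least $\varepsilon/2$. Rescaling the example by the factor $c$ gives $\mathcal E_N\ge c\varepsilon/2$. ∎

**Theorem 5.2.** *Let $H$ be infinite dimensional, assume (4.1), and let $\{\lambda_n\}\subset(0,1)$ be monotone. Algorithm (1.3) converges to a solution of (1.1), for all starting points and all nonexpansive $S,T$ with $\Omega\ne\emptyset$, if and only if*

$$\sum_n\lambda_n^2(1-\lambda_n)^2=\infty.$$

*In that case it converges strongly to $P_\Omega x_0$.*

*Proof.* Sufficiency is contained in Theorem 3.1. Suppose that the series converges. Then $\lambda_n$ decreases to $0$ or increases to $1$. The set $\Psi=\Omega$ is unchanged when $S$ and $T$ are exchanged, so we may assume the former. Thus $\sum\lambda_n^2<\infty$.

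Apply Proposition 4.1 with $\varphi_n=0$ and $\gamma_n=b\lambda_n$, where $b>0$ is small, and embed $\ell^2$ in $H$. Then $\langle f,w_n\rangle=0$ for $n>n_1$. Define $s_n,t_n$ by (5.2) for all $n$, with $\varepsilon>0$ small in terms of $b$ and $c$.

For $n_1<n<m$, the right side of (5.3) is at least $(cb^2-\varepsilon^2)\lambda_n^2\ge0$. For $n\le n_1$ it is nonnegative as before.

Put $x^\dagger=x^*-\varepsilon f$. For $v=r_n+\beta f$ with $\beta\in\{-\varepsilon\lambda_n,\varepsilon(1-\lambda_n)\}$, property (b) gives

$$\langle v,w_n-x^\dagger\rangle-\tfrac12\|v\|^2\ge(c-\varepsilon)\|r_n\|+\beta\langle f,w_n\rangle+\beta(\varepsilon-\beta).$$

For $n>n_1$ this is at least $((c-\varepsilon)b-2\varepsilon^2)\lambda_n\ge0$. For $n\le n_1$ it is at least $(c-\varepsilon)c-\varepsilon/c-2\varepsilon^2\ge0$.

By Lemma 2.1, the whole trajectory is generated by nonexpansive $S,T$ with the common fixed point $x^\dagger$. By Theorem 3.1, $x_n$ and $w_n$ have a common strong limit $\bar x$. Since $t_n\to0$ and $s_n\to\varepsilon f$, we get $T\bar x=\bar x$ and $\bar x-S\bar x=\varepsilon f$. Hence $\bar x\notin\Omega=\Psi$. ∎

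**Remark 5.3.** The lower bounds concern Algorithm (1.3) with nonnegative inertia and parameters fixed in advance. The mappings depend on those parameters, and in Theorem 5.1 also on $N$. For negative inertia and for Algorithm (1.4), we have proved only Theorem 3.1. Our examples need growing or infinite dimension, so they do not conflict with the fast convergence seen in the planar experiments of [10].

## 6. Examples

Throughout this section $H$ is infinite dimensional and (4.1) holds.

**Example 6.1.** Constant or monotone weights in $[a,1-a]$ have $V_N(\lambda)\le1$, so $\mathcal E_N\asymp N^{-1/4}$. This covers the setting $\lambda_n=0.9$, $\nu_n=0.4$ of [10], both with $\delta_n=0.4$ and with the FISTA inertial parameters.

By comparison, for $x^*\in\Omega$ the iteration (1.2) satisfies the standard inequality

$$\begin{aligned}\|x_{n+1}-x^*\|^2\le{}&\|x_n-x^*\|^2-\nu_n\lambda_n(1-\lambda_n)\|Sx_n-Tx_n\|^2\\&-\nu_n(1-\nu_n)\|x_n-U_nx_n\|^2.\end{aligned}$$

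With constant parameters in $(0,1)$, it therefore reaches residual $\epsilon$ within $O(\epsilon^{-2})$ steps. Its shrinking projection version (1.3) needs order $\epsilon^{-4}$ steps in the worst case.

**Example 6.2.** If the weights take two distinct values in $(0,1)$ and switch $k_N$ times up to step $N$, then $\mathcal E_N\asymp(\sqrt N+k_N)^{-1/2}$. Alternating at every step gives $N^{-1/2}$. This choice is allowed by the hypotheses of [10] and needs no extra evaluations. No weights allowed there give a better order, since $V_N(\lambda)\le N$.

**Example 6.3.** Let $\lambda_n=\frac12+\frac14\sin(n^s)$ with $0<s\le1$. The total variation up to step $N$ is $O(N^s)$, and there are order $N^s$ swings of fixed size. Hence $V_N(\lambda)\asymp N^s$ and

$$\mathcal E_N\asymp N^{-\max\{1/4,\,s/2\}}.$$

Every exponent between $1/4$ and $1/2$ thus occurs. For $\frac12<s<1$, the sum of squared consecutive differences is only $O(N^{2s-1})$. So the maximum over subsequences in the definition of $V_N$ is essential.

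**Example 6.4.** For $\lambda_n=(n+2)^{-s}$ with $s>0$, Algorithm (1.3) solves every problem with $\Omega\ne\emptyset$ exactly when $s\le\frac12$. More generally, Theorem 5.2 excludes every nonincreasing sequence of weights satisfying Moudafi's condition $\sum\lambda_n<\infty$.
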